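# A rule of signs for ordered median optimization on matroids

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding a matroid base that minimizes an ordered median of its element costs, when the ordered weights $\lambda$ have arbitrary signs and there is no additional linear term. For a matroid of rank $n$ on $m$ elements, given by an independence oracle, we show that the complexity is governed by the number $p$ of times that $\lambda$ passes from positive to negative. For bounded $p$ the problem is solvable in strongly polynomial time, whatever the magnitudes of the weights. For every fixed $\lambda$, $\Theta(m^{\max\{1,p\}})$ oracle calls are necessary and sufficient, even with randomization. One sign change can be handled in $O(m\log m+mn^2)$ time, which covers the spanning tree of minimum Gini mean difference. For spanning trees the problem is strongly NP-hard when $p$ is unbounded. On multigraphs, under the Strong Exponential Time Hypothesis, the exponent $p$ of $m$ in our running time cannot be lowered for any fixed $p\ge 2$.

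**Mathematics Subject Classification** 90C27 · 90C39 · 05B35 · 68Q17

## 1 Introduction

The ordered median objective sorts the costs of the elements of a solution and multiplies the $i$-th largest by a weight $\lambda_i$. Nonnegative weights give the minisum, bottleneck, $k$-sum and trimmed mean criteria. Weights of both signs are needed to measure spread or shape, as in the range, the Gini mean difference and the higher L-moments.

On a matroid, the case of weights of one sign goes back to Gale [6]. He showed that the greedy base minimizes all the sorted costs at once, so it is optimal for every $\lambda\ge0$; see also Fernández et al. [5]. Mixed signs have mostly been studied one objective at a time. The range was treated by Martello et al. [15], Camerini et al. [4] and Galil and Schieber [7], and the absolute deviation from the median by Punnen and Aneja [19]. Turner et al. [21] considered general weights with sign changes. They related these to uniform and partition matroids, and reduced problems with one sign change to problems on minors. The general methods for nonlinear matroid optimization of Onn [17] and Berstein et al. [1] require the objective to depend on a fixed number of linear criteria, which an ordered median in general does not.

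Puerto et al. [18, Sect. 7] used separators and matroid intersection to solve the case in which $\lambda$ consists of a bounded number of constant pieces, and left the analysis of general mixed weights open. Their condition and Gale's are of different kinds. One allows few magnitudes and any signs, and the other allows any magnitudes and one sign. This leads to the question that we study: *do the magnitudes of the weights affect the complexity on general matroids at all, or only their signs?*

We show that the signs decide it. Delete the zero entries of $\lambda$. Let $\sigma(\lambda)$ be the number of sign changes in what remains, and let $p(\lambda)$ be the number of those that go from positive to negative. Thus $2p-1\le\sigma\le2p+1$. Our first contribution is an algorithm that is strongly polynomial whenever $p$ is bounded. It solves at most $m^p$ shortest path problems, in acyclic networks whose paths describe the ways of interleaving $\sigma+1$ greedy algorithms. Our second contribution is a lower bound with the same exponent of $m$, valid for each individual vector $\lambda$. Consequently, a class of weight vectors is polynomially solvable on matroids given by an independence oracle if and only if $p$ is bounded on the class. Table 1 summarizes the results.

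**Table 1** Results for matroids of rank $n$ on $m$ elements. An oracle call counts as one operation.

| Problem | Previous results known to us | This paper |
|---|---|---|
| $k$ largest minus $\ell$ smallest costs, $k+\ell\le n$ | $O(m^2)$ matroid intersections [18] | $O(m\log m+mn\min\{k,\ell\})$ |
| One sign change | Special cases [4, 18, 19, 21] | $O(m\log m+mn^2)$ |
| Minimum Gini index, positive costs | None | Strongly polynomial |
| Fixed number $\sigma$ of sign changes | Boundedly many constant pieces [18] | $O(m\log m+mn+m^pn^{2\sigma+1})$ |
| Oracle calls for any fixed $\lambda$ | No matching bounds in general | $\Theta(m^{\max\{1,p\}})$ |
| Spanning trees, $\lambda$ in the input | None | Strongly NP-hard |

Section 2 reformulates the problem in terms of interleaved greedy algorithms. Section 3 gives the algorithms and their applications. The oracle lower bound is proved in Sect. 4, and the lower bounds for spanning trees in Sect. 5. Section 6 discusses the limits of the results.

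## 2 A reformulation of the ordered median problem on a matroid

Let $M$ be a matroid of rank $n\ge1$ on $E=\{1,\dots,m\}$, with closure operator $\operatorname{cl}$. The elements are numbered so that their costs satisfy $d_1\ge\dots\ge d_m$. We write $[a,b]=\{a,\dots,b\}$, and denote the elements of a base $B$ by $B(1)<\dots<B(n)$. Given $\lambda\in\mathbb R^n$, the problem is

$$
\min\Big\{F(B)=\sum_{i=1}^n\lambda_i\,d_{B(i)}\;:\;B\text{ a base of }M\Big\}. \tag{1}
$$

We first extend Gale's theorem from one order to several. A *list* is a linearly ordered subset of $E$. Consider lists $L_q$, possibly overlapping, with quotas $n_q$ whose sum is $n$. A *run* starts with $P=\emptyset$. At each step it chooses a list $L_q$ that has been chosen fewer than $n_q$ times and is not contained in $\operatorname{cl}(P)$. It then *picks* the first element of $L_q$ outside $\operatorname{cl}(P)$ and adds it to $P$. The picks from one list therefore occur in the order of that list. A run with $n$ steps is *complete*, and it produces a base.

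**Lemma 2.1** *Let a base be partitioned into sets $B_q\subseteq L_q$ with $|B_q|=n_q$. There is a complete run in which, for all $q$ and $l\le n_q$, the $l$-th pick from $L_q$ comes no later in $L_q$ than the $l$-th element of $B_q$.*

*Proof* Consider all partitions of bases into sets $B'_q\subseteq L_q$ with $|B'_q|=n_q$ such that, for all $q$ and $l$, the $l$-th element of $B'_q$ comes no later than that of $B_q$. Choose one that minimizes the sum of the list positions of its elements. Rename it $(B_q)$, and let $B$ be its base. It suffices to find a complete run in which every pick from $L_q$ belongs to $B_q$.

Suppose that a run with this property has reached $P\subsetneq B$. Call $q$ *active* if $B_q\not\subseteq P$. For active $q$, let $g_q$ be the first element of $L_q$ outside $\operatorname{cl}(P)$. It exists because $B_q\setminus P$ is disjoint from $\operatorname{cl}(P)$. If $g_q\in B_q$ for some active $q$, the run can be extended. Otherwise each $g_q$ strictly precedes all elements of $B_q\setminus P$, and we derive a contradiction.

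Let $S(g)$ be the minimal subset of $B$ that spans $g$. It is $\{g\}$ if $g\in B$, and otherwise it is the fundamental circuit of $g$ with $g$ removed. Define a digraph on the active indices, with an arc $q\to q'$ when $S(g_q)$ meets $B_{q'}\setminus P$. Since $S(g_q)\not\subseteq P$, every node has an outgoing arc. Take a shortest directed cycle $q_1\to\dots\to q_r\to q_1$, possibly a loop. With indices modulo $r$, choose

$$
y_{i+1}\in S(g_{q_i})\cap(B_{q_{i+1}}\setminus P),\qquad Y=\{y_1,\dots,y_r\}.
$$

Any other arc among the nodes of the cycle would give a shorter cycle. Hence $S(g_{q_i})\cap Y=\{y_{i+1}\}$, and so $(B\setminus Y)+g_{q_i}$ spans $y_{i+1}$. It follows that

$$
B'=(B\setminus Y)\cup\{g_{q_1},\dots,g_{q_r}\}
$$

spans $B$. Since $B'$ has at most $n$ elements, it is a base, and the $g_{q_i}$ are distinct elements outside $B\setminus Y$.

Replace $y_i$ by $g_{q_i}$ in $B_{q_i}$, for every $i$. This gives a partition of $B'$ in which some elements have been replaced by strictly earlier ones. It contradicts the choice of $(B_q)$. □

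*Remark 2.1* Statements of this type are familiar in fair division, where efficient allocations are described by picking sequences. See Brams and King [3] and, for serial dictatorship under matroid constraints, Imamura and Kawase [9]. The proof combines the trading cycles of Shapley and Scarf [20] with the shortest cycle argument used in matroid intersection [13].

We now choose the lists according to the signs of $\lambda$. Partition the positions $[1,n]$ into consecutive intervals $I_0,I_1,\dots,I_{2p+1}$, called *blocks*, of which only the first and the last may be empty. We say that $\lambda$ is *compatible* with the blocks if it is nonpositive on the even blocks and nonnegative on the odd ones. Every $\lambda$ is compatible with a partition that has $p=p(\lambda)$ and $\sigma(\lambda)+1$ nonempty blocks.

A base $B^*$ *dominates* $B$ if $B^*(i)\le B(i)$ on the even blocks and $B^*(i)\ge B(i)$ on the odd blocks. In that case $F(B^*)\le F(B)$ for every compatible $\lambda$.

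Given *separators* $0=t_0<t_1<\dots<t_p<t_{p+1}=m$, put $E_h=[t_h+1,t_{h+1}]$ for $h=0,\dots,p$. Let $L_{2h}$ be $E_h$ in increasing order, let $L_{2h+1}$ be $E_h$ in decreasing order, and set $n_q=|I_q|$. Finally, let $\pi(q,l)$ be the $l$-th smallest position of $I_q$ if $q$ is even, and the $l$-th largest if $q$ is odd.

**Theorem 2.1** *With these lists and quotas, the following statements hold.*

1. *In every complete run, the $l$-th pick from $L_q$ has position $\pi(q,l)$ in the resulting base.*
2. *Every base is dominated by the base of a complete run, for some choice of separators.*

*Hence, for compatible $\lambda$, Problem (1) is equivalent to finding separators and a complete run of minimum cost, where picking $e$ as the $l$-th element from $L_q$ costs $\lambda_{\pi(q,l)}d_e$.*

*Proof* A complete run takes exactly $|I_{2h}|+|I_{2h+1}|$ elements from $E_h$. These elements therefore occupy the positions $I_{2h}\cup I_{2h+1}$. Once $e$ has been picked from $L_{2h}$, all elements of $E_h$ up to $e$ are spanned, so every later pick in $E_h$ is larger than $e$. Likewise, once $e$ has been picked from $L_{2h+1}$, every later pick in $E_h$ is smaller than $e$. The two lists thus fill these positions from the two ends, which proves the first statement.

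Given a base $B$, take $t_h=B(\max I_{2h-1})$ for $h=1,\dots,p$, and $B_q=\{B(i):i\in I_q\}$. Then $B_q\subseteq L_q$, and the $l$-th element of $B_q$ in this list is $B(\pi(q,l))$. By the first statement, the run given by Lemma 2.1 produces a base that dominates $B$. □

A change from negative to positive needs no separator, because its two lists scan the same interval from opposite ends. This is why $p$, rather than $\sigma$, will be the exponent of $m$. The runs themselves are too numerous to enumerate, even when there are no separators to choose.

*Example 2.1* Let $n=2k$, and take $2n$ elements with costs $\pm1,\dots,\pm n$. A base contains one element from each pair $\{j,-j\}$. Let $\lambda$ consist of $k$ entries $-1$ followed by $k$ entries $1$, so that $p=0$. Then $F(B)\ge-(1+\dots+n)$, with equality for the $\binom nk$ bases that have exactly $k$ positive costs. None of them is dominated by a different base, since that base would be strictly better. By Theorem 2.1, each is produced by a run.

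## 3 The ordered median problem with a bounded number of sign changes

The possible continuations of a run, and their costs, depend only on the flat spanned so far and on the number of picks made from each list. We use this to merge the runs into a small network.

The *greedy sequence* of a list consists of those elements that are not spanned by their predecessors. Let $G^+(a)$ be the greedy sequence of $(a,a+1,\dots,m)$, and $G^-(b)$ that of $(b,b-1,\dots,1)$. Each has at most $n$ elements, and $G^+(m+1)$ and $G^-(0)$ are empty.

Removing elements that are spanned by their predecessors does not change a greedy sequence. Hence $G^+(a)$ is the greedy sequence of $a$ followed by $G^+(a+1)$, and similarly for $G^-$. All these sequences can therefore be computed with $O(mn)$ operations and oracle calls.

**Theorem 3.1** *Let $p=p(\lambda)$ and $\sigma=\sigma(\lambda)$. Problem (1) can be solved with $O(mn+m^p(n+1)^{\sigma+1})$ oracle calls and*

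$$
O\big(m\log m+mn+(\sigma+1)\,m^p(n+1)^{2\sigma+1}\big)
$$

*operations. In particular, it is solvable in strongly polynomial time when $p$ is bounded.*

*Proof* For $\sigma=0$ the greedy algorithm suffices, so assume $\sigma\ge1$. Fix one of the at most $m^p$ choices of separators, and discard the lists with quota zero. There remain $\sigma+1$ lists.

The first element of a list outside a flat is not spanned by its predecessors. We may therefore replace each $L_q$ by its greedy sequence $R_q$ without changing the runs. These sequences are available from the preprocessing, since

$$
R_{2h}=G^+(t_h+1)\cap E_h,\qquad R_{2h+1}=G^-(t_{h+1})\cap E_h .
$$

For a vector $j=(j_q)$ with $0\le j_q\le|R_q|$, let $A(j)$ be the union over $q$ of the first $j_q$ elements of $R_q$. Let $\rho(j)$ be its rank. A base of $A(j)$ is obtained from a base for a preceding vector with at most one oracle call and $O(n)$ operations. All the ranks are thus found with at most $(n+1)^{\sigma+1}$ calls.

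Construct an acyclic network whose nodes are the pairs $(j,\kappa)$ of integer vectors with $0\le\kappa_q\le n_q$ and $\sum_q\kappa_q=\rho(j)$. For each $q$ with $j_q<|R_q|$, let $e$ be element number $j_q+1$ of $R_q$, and let $\mathbf 1_q$ be the $q$-th unit vector. The arcs leaving $(j,\kappa)$ are as follows.

- If $\rho(j+\mathbf 1_q)=\rho(j)$, an arc of length $0$ goes to $(j+\mathbf 1_q,\kappa)$.
- If $\rho(j+\mathbf 1_q)=\rho(j)+1$ and $\kappa_q<n_q$, an arc of length $\lambda_{\pi(q,\kappa_q+1)}d_e$ goes to $(j+\mathbf 1_q,\kappa+\mathbf 1_q)$. This arc *accepts* $e$.

Along a path from $(0,0)$, the set $P$ of accepted elements is a base of the current set $A(j)$. An element accepted from $R_q$ is therefore the first element of $R_q$ outside $\operatorname{cl}(P)$. Hence a path to a node with $\kappa=(n_q)$ defines a complete run whose cost is the length of the path.

Conversely, a complete run defines such a path. Whenever the run picks $e$ from $R_q$, increase $j_q$ until $e$ is accepted. The elements passed before $e$ are already spanned, and $e$ has not been passed earlier because $A(j)\subseteq\operatorname{cl}(P)$.

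There are at most $(n+1)^{\sigma+1}$ vectors $j$. For each of them there are at most $(n+1)^\sigma$ vectors $\kappa$, since the sum of $\kappa$ is prescribed. Each node has at most $\sigma+1$ outgoing arcs, and a shortest path in an acyclic network is found in linear time. By Theorem 2.1, the best path over all choices of separators solves (1). □

*Remark 3.1* The networks depend only on the matroid, the order of the costs and the blocks. The numbers $\lambda_i$ and $d_e$ enter only through the arc lengths. The same proof therefore applies to objectives $\sum_i f_i(d_{B(i)})$ with $f_i$ nonincreasing on the even blocks and nondecreasing on the odd blocks.

### 3.1 The case of one sign change

For a single change from positive to negative, all choices of the separator can share one network.

**Theorem 3.2**

1. *If $\lambda_1,\dots,\lambda_k\ge0$ and $\lambda_{k+1},\dots,\lambda_n\le0$, where $1\le k<n$, then Problem (1) can be solved in $O(m\log m+mk(n-k))$ time.*
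2. *If $\sigma(\lambda)\le1$, then Problem (1) can be solved in $O(m\log m+mn^2)$ time.*

*For the spanning trees of a connected graph with $n+1$ nodes and $m$ edges, both bounds hold without an oracle.*

*Proof* Delete the loops of $M$. For the first statement, apply Theorem 2.1 with $I_1=[1,k]$, $I_2=[k+1,n]$ and $I_0=I_3=\emptyset$. For a separator $t$, the relevant lists are $L_1=(t,\dots,1)$ and $L_2=(t+1,\dots,m)$. Let $g^+(a,l)$ be the $l$-th element of $G^+(a)$, or $m+1$ if there is none. Let $g^-(b,l)$ be the $l$-th element of $G^-(b)$, or $0$ if there is none.

Consider a run that has picked $P$, with $i$ picks remaining from $L_1$ and $j$ from $L_2$. Put $\rho=n-i-j$. Let $[a,b]$ be the largest interval contained in $\operatorname{cl}(P)$ with $a\le t+1$ and $b\ge t$. Initially it is the empty interval $[t+1,t]$. It always contains $P$, so it has rank $\rho$ and closure $\operatorname{cl}(P)$. By maximality,

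$$
b=g^+(a,\rho+1)-1 .
$$

There are at most two possible steps.

- If $i\ge1$ and $a>1$, the run may pick $a-1$ at cost $\lambda_id_{a-1}$. The new flat is $\operatorname{cl}[a-1,b]$, and the new left end is $g^-(b,\rho+2)+1$.
- If $j\ge1$ and $b<m$, it may pick $b+1$ at cost $\lambda_{n-j+1}d_{b+1}$. The new flat is $\operatorname{cl}[a,b+1]$, and the new left end is $g^-(b+1,\rho+2)+1$.

Both steps are determined by $(a,i,j)$ in constant time, without reference to $t$. The complete runs for all separators are thus the paths from the nodes $(t+1,k,n-k)$, $1\le t<m$, to a node with $i=j=0$. This network has $O(mk(n-k))$ nodes and arcs. Since $k(n-k)\ge n/2$, the bound also covers the computation of $G^\pm$.

For the second statement, it remains to consider $p=0$. In that case Theorem 3.1 gives $O(m\log m+mn+n^3)$.

In a graph, $G^+(a)$ is obtained in $O(n)$ time by adding edge $a$ to the forest $G^+(a+1)$ and deleting the last edge of the cycle created, if there is one. The same holds for $G^-$. The only other independence tests are the $O(n^2)$ tests of the case $p=0$, and each takes $O(n)$ time. □

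### 3.2 Applications

#### 3.2.1 The Gini mean difference and the Gini index

Up to a constant factor, the Gini mean difference of a base is

$$
\sum_{\{e,f\}\subseteq B}|d_e-d_f|=\sum_{i=1}^n(n+1-2i)\,d_{B(i)}. \tag{2}
$$

These weights take $n$ distinct values but change sign only once. By Theorem 3.2, a base or spanning tree minimizing (2) is found in $O(m\log m+mn^2)$ time. The same holds if prescribed numbers of largest and smallest costs are first discarded, although the weights are then no longer monotone.

For positive costs, the Gini index is (2) divided by $n\sum_{e\in B}d_e$.

**Proposition 3.1** *If $d>0$, a base of minimum Gini index can be found in strongly polynomial time.*

*Proof* Assume $n\ge2$, and let $\theta$ be $n$ times the minimum index. Then $0\le\theta<n-1$, so the weights $\lambda_i=n+1-2i-\theta$ satisfy the hypothesis of Theorem 3.2(1) for some $k$. For these weights, the optimal bases of (1) are exactly the bases of minimum index. One of them is therefore a path in the network for this $k$.

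In each of the $n-1$ networks, the numerator and the denominator of the index are additive along paths, by Theorem 2.1(1). It remains to find a path of minimum ratio in each network. By Megiddo [16], if a linear problem is solvable with $T$ additions and comparisons, then its ratio version with positive denominator is solvable in $O(T^2)$ time. □

#### 3.2.2 The $k$ largest minus the $\ell$ smallest costs

Let $k,\ell\ge1$ and $k+\ell\le n$. Puerto et al. [18] minimize the sum of the $k$ largest costs minus the sum of the $\ell$ smallest by solving $O(m^2)$ matroid intersection problems. In Theorem 3.2(1) we may place the sign change after position $k$ or after position $n-\ell$. This gives $O(m\log m+mn\min\{k,\ell\})$ time. For spanning trees with $k=\ell=1$, the specialized algorithm of [7] remains faster.

#### 3.2.3 Polynomial weights

If $\lambda_i$ is a polynomial of degree at most $r$ in $i$, then $\sigma(\lambda)\le r$. The sample L-moment of order $r+1$ has weights of this form; see Hosking [8]. Thus any linear combination of L-moments of bounded order can be minimized or maximized over the bases of a matroid in strongly polynomial time.

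## 4 A lower bound for every weight vector

We now show that no choice of magnitudes makes the factor $m^p$ avoidable.

**Theorem 4.1** *Let $\lambda\in\mathbb R^n$ with $p=p(\lambda)\ge1$, and let $m\ge2n$. There is a cost vector $d\in\mathbb R^m$ with the following property. Every algorithm that solves (1) with probability at least $1/2$ on each matroid of rank $n$ on $E$ makes, in the worst case, at least*

$$
\tfrac12\lfloor m/n\rfloor^{p}-1
$$

*calls to the independence oracle.*

We hide one base among many dependent sets, as Lovász [14] and Jensen and Korte [12] did for matroid parity. For an arbitrary $\lambda$, the additional task is to make all the candidates equally good and strictly better than every other base. We begin with a single sign change.

**Lemma 4.1** *Let $x,y>0$, and let $z,N\ge2$ be integers. There are disjoint $z$-element sets $T_1,\dots,T_N$, and costs on their union $U$, such that the minimizers of*

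$$
\psi(S)=x\max_{e\in S}d_e-y\min_{e\in S}d_e
$$

*over the $z$-element subsets of $U$ are exactly $T_1,\dots,T_N$. This remains true if a constant is added to all the costs.*

*Proof* Choose an integer $K>\max\{x/y,y/x\}^2$. Put $\theta_j=K^j$ if $y\ge x$, and $\theta_j=-K^{N-j}$ if $y<x$. Give one element of $T_j$ the cost $y\theta_j$, and the others the cost $x\theta_j$. In both cases $y\theta_j\ge x\theta_j$, so $\psi(T_j)=0$.

Any other $z$-element set $S$ meets two sets $T_l$ and $T_j$ with $l<j$. Then $\psi(S)\ge x^2\theta_j-y^2\theta_l$. If $y\ge x$, this is at least $(x^2K-y^2)\theta_l>0$. If $y<x$, it is at least $(x^2-y^2K)\theta_j>0$. Finally, a translation of the costs changes $\psi$ by a constant. □

Put $N=\lfloor m/n\rfloor$. By the definition of $p$, there are positions $\alpha_1<\beta_1<\dots<\alpha_p<\beta_p$ with $\lambda_{\alpha_h}>0>\lambda_{\beta_h}$ and only zero weights strictly between $\alpha_h$ and $\beta_h$. Let $z_h=\beta_h-\alpha_h+1$.

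For each window $[\alpha_h,\beta_h]$, take a set $U_h=T_{h,1}\cup\dots\cup T_{h,N}$ from Lemma 4.1, with $x=\lambda_{\alpha_h}$, $y=-\lambda_{\beta_h}$ and $z=z_h$. Let $\psi_h$ be the corresponding function. For each position outside the windows, take one further element, and let $C$ be the set of these elements. The disjoint union $E'=C\cup U_1\cup\dots\cup U_p$ has at most $Nn\le m$ elements.

For an $n$-element set $B$ with $C\subseteq B\subseteq E'$, define

$$
\varepsilon_h(B)=\sum_{g\le h}\big(|B\cap U_g|-z_g\big),\qquad h=0,\dots,p,
$$

so that $\varepsilon_0(B)=\varepsilon_p(B)=0$. Let $\mathcal B$ be the family of these sets with $|\varepsilon_h(B)|\le1$ for all $h$. The $N^p$ members

$$
C\cup T_{1,j_1}\cup\dots\cup T_{p,j_p}
$$

of $\mathcal B$ are called *candidates*.

**Lemma 4.2** *There are costs on $E'$ for which the minimizers of $F$ over $\mathcal B$ are exactly the candidates.*

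*Proof* Order the sets $U_h$ and the single elements of $C$ according to the positions they represent. Translate the costs of each $U_h$, and choose the costs in $C$, so that all costs in one of these groups exceed all costs in the next. If every $\varepsilon_h(B)$ is zero, then $B\cap U_h$ occupies the positions $[\alpha_h,\beta_h]$, and

$$
F(B)=\text{constant}+\sum_{h=1}^p\psi_h(B\cap U_h).
$$

By Lemma 4.1, the candidates are exactly the minimizers among these sets. It remains to penalize the sets with some $\varepsilon_h(B)\ne0$.

For $1\le h<p$ and $\beta_h\le i<\alpha_{h+1}$, let $V_i$ consist of $U_1,\dots,U_h$ and the elements of $C$ that represent positions at most $i$. The set $V_i$ is an initial segment of the cost order, and $|B\cap V_i|=i+\varepsilon_h(B)$. Write $\Lambda(i)=\lambda_1+\dots+\lambda_i$. Adding $H>0$ to the costs in $V_i$ preserves the order and increases $F(B)$ by $H\Lambda(i+\varepsilon_h(B))$.

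Since $\lambda_{\beta_h}<0<\lambda_{\alpha_{h+1}}$, there are positions $\beta_h\le u\le v<\alpha_{h+1}$ with

$$
\lambda_u<0,\qquad \lambda_i=0\ \ (u<i\le v),\qquad \lambda_{v+1}>0 .
$$

Add $H$ to the costs in $V_u$, and again to those in $V_v$. Compared with a set that has $\varepsilon_h=0$, a set with $\varepsilon_h=1$ pays an extra $H(\lambda_{u+1}+\lambda_{v+1})>0$. A set with $\varepsilon_h=-1$ pays an extra $-H(\lambda_u+\lambda_v)>0$. Doing this for every $h$ with $1\le h<p$, with $H$ sufficiently large, proves the lemma. □

The family $\mathcal B$ defines a lattice path matroid [2]. The slack of one unit in its definition allows the candidates to be removed independently of each other.

**Lemma 4.3** *If any collection of candidates is removed from $\mathcal B$, the remaining sets are the bases of a matroid on $E'$.*

*Proof* We first check the exchange axiom for $\mathcal B$. Let $B,B'\in\mathcal B$ and $e\in(B\setminus B')\cap U_h$. If $U_h$ contains some $f\in B'\setminus B$, then $B-e+f\in\mathcal B$. Otherwise put $\Delta_g=\varepsilon_g(B')-\varepsilon_g(B)$. Then $\Delta_h<\Delta_{h-1}$, so $\Delta_h<0$ or $\Delta_{h-1}>0$.

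If $\Delta_h<0$, let $g>h$ be the first index with $\Delta_g\ge0$. Then $U_g$ contains some $f\in B'\setminus B$. Replacing $e$ by $f$ lowers $\varepsilon_h,\dots,\varepsilon_{g-1}$ by one, towards their values at $B'$. If $\Delta_{h-1}>0$, let $g<h$ be the last index with $\Delta_{g-1}\le0$. Again $U_g$ contains some $f\in B'\setminus B$, and the replacement raises $\varepsilon_g,\dots,\varepsilon_{h-1}$ by one, towards their values at $B'$. In both cases $B-e+f\in\mathcal B$.

Next, every candidate $Q$ satisfies

$$
Q-f+f'\in\mathcal B\text{ and is not a candidate,}\qquad f\in Q\setminus C,\ f'\in E'\setminus Q. \tag{3}
$$

Indeed, one exchange alters each $\varepsilon_h$ by at most one, while passing to another candidate takes at least two exchanges. In particular, the remaining family is nonempty.

Now let $B$ and $B'$ be remaining sets, and let $e\in B\setminus B'$. Choose $f\in B'\setminus B$ with $B-e+f\in\mathcal B$. If this set is a removed candidate $Q$, take $f'\in B'\setminus Q$. Then $f'\notin B$, because $B=Q-f+e$ and $e\notin B'$. By (3), the set $B-e+f'=Q-f+f'$ is a remaining set. □

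*Proof of Theorem 4.1* Use the costs of Lemma 4.2, and complete $E'$ to $m$ elements with loops. Let $M_*$ be the matroid obtained by removing all the candidates. For a candidate $Q$, let $M_Q$ be obtained by removing all the candidates except $Q$. Then $Q$ is the unique optimal base of $M_Q$.

Suppose that the oracles of $M_*$ and $M_Q$ disagree on a set $S$. Then $S\subseteq Q$. Moreover $S\supseteq Q\setminus C$, since otherwise (3) gives a base of $M_*$ containing $S$. Hence $Q=S\cup C$, and each query distinguishes $M_*$ from at most one $M_Q$.

Consider an algorithm that makes at most $T$ calls. Fix its random choices and run it on $M_*$. Its queries single out at most $T$ candidates, and its output at most one more. For every other candidate $Q$, it behaves identically on $M_Q$ and fails. If $Q$ is uniformly random, the success probability is therefore at most $(T+1)/N^p$. Thus $T\ge N^p/2-1$. □

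**Theorem 4.2** *For matroids given by an independence oracle, the following statements hold.*

1. *For every fixed $\lambda$, the deterministic and the randomized oracle complexity of Problem (1) are both $\Theta(m^{\max\{1,p(\lambda)\}})$ as $m\to\infty$.*
2. *Let $\mathcal L$ be any class of rational weight vectors, of arbitrary lengths. Problem (1) with $\lambda\in\mathcal L$ and rational costs is solvable in polynomial time if and only if $p$ is bounded on $\mathcal L$.*

*Proof* The upper bounds follow from Theorem 3.1, since $\sigma\le2p+1$. For $p\ge1$, the lower bound in the first statement is Theorem 4.1. For $p=0$, fix a set $C$ of $n-1$ elements and consider the $m-n+1$ matroids whose only base is $C+e$. A query not contained in $C$ is answered positively in at most one of them. The same counting gives $\Omega(m)$ calls.

For fixed rational $\lambda$, the costs in Lemma 4.2 can be chosen rational with $O(m)$ bits each. The input length is then $O(m^2)$. A polynomial bound of degree $r$ on the number of calls would contradict Theorem 4.1 for any $\lambda\in\mathcal L$ with $p(\lambda)>2r$. □

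## 5 The ordered median spanning tree problem

The preceding bound uses matroids that are known only through an oracle. We next show that the dependence on $p$ persists, conditionally, for explicitly given graphs. The Strong Exponential Time Hypothesis (SETH), which originates in [10], implies that for no $\delta>0$ can satisfiability of CNF formulas with $\nu$ variables and $D$ clauses be decided in $2^{(1-\delta)\nu}(\nu D)^{O(1)}$ time.

For even $z$, let $\lambda^{p,z}$ consist of $p$ copies of a string of $z/2$ entries $1$ followed by $z/2$ entries $-1$. Then $p(\lambda^{p,z})=p$ and $F(B)\ge0$. Equality holds exactly when each of the $p$ consecutive groups of $z$ sorted costs is constant.

**Theorem 5.1** *Consider Problem (1) for the spanning trees of a planar multigraph with $n+1$ nodes and $m$ edges, with weights $\lambda^{p,z}$, $n=pz$, and costs in $\{1,\dots,m\}$.*

1. *If $p$ and $z$ are part of the input, it is NP-complete to decide whether the optimal value is zero.*
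2. *Assume SETH. For fixed $p\ge2$, with $z$ part of the input, there is no algorithm with running time $m^{p-\epsilon}n^{O(1)}$ for any $\epsilon>0$.*

*Proof* Take a CNF formula with $\nu\ge2$ variables and $D$ nonempty clauses. By repeating a clause we may assume that $z=D+1$ is even. As in the split-and-list reductions of Williams [22], divide the variables into $p\ge2$ groups of size at most $\lceil\nu/p\rceil$.

The graph has a hub $o$ and nodes $w_{j,h}$, for $j=0,\dots,D$ and $h=1,\dots,p$, with $h$ read modulo $p$. For each group $h$ and each truth assignment $\tau$ of that group, create a *class* of $z$ edges, one leaving each node $w_{j,h}$. This edge goes to $o$ if $j=0$ or if $\tau$ satisfies clause $j$. Otherwise it goes to $w_{j,h+1}$. The directions serve only to describe the construction. Number the classes, and let the cost of an edge be the number of its class.

Apart from parallel edges, the graph consists of subgraphs of wheels that share only the hub, so it is planar. It is connected because every clause is satisfied by some assignment of some group. We have $n=pz$ and $m\le pz\,2^{\lceil\nu/p\rceil}$.

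A spanning tree has value zero exactly when it is a union of $p$ classes. Only the classes of group $h$ touch $w_{0,h}$. Such a tree must therefore contain one class from each group, corresponding to assignments $\tau_1,\dots,\tau_p$.

Consider any such choice of classes. If no $\tau_h$ satisfies clause $j$, the chosen edges contain a cycle through $w_{j,1},\dots,w_{j,p}$. If every clause is satisfied, then following the chosen edges from any node leads to $o$, so these $n$ edges form a spanning tree. Hence the optimal value is zero if and only if the formula is satisfiable.

For $p=\nu$ the reduction is polynomial, which proves the first statement. For fixed $p$, we may assume $\epsilon\le1$. The graph is constructed in $2^{\nu/p}(\nu D)^{O(1)}$ time. An algorithm as in the second statement would then decide satisfiability in $2^{(1-\epsilon/p)\nu}(\nu D)^{O(1)}$ time, contradicting SETH. □

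For fixed $p\ge2$, Theorem 3.1 solves these instances in $O(m^pn^{4p-1})$ time, so its exponent of $m$ is optimal under SETH. The first statement also excludes a polynomial algorithm with any finite approximation ratio for these weights, unless P = NP.

*Remark 5.1* Strong NP-hardness holds for simple planar graphs as well. Subdivide every edge, keep its cost on one half, give the other half cost zero, and append $m$ entries $1$ to the weights. A tree of value zero must contain all $m$ edges of cost zero. Contracting them returns the original instance.

## 6 Concluding remarks

The number of distinct weights does not govern Problem (1). The Gini weights take $n$ values and are tractable. The vector $(1,-1,1,-1,\dots,1,-1)$ takes two values and, by Theorem 4.1, needs exponentially many oracle calls already for $m=2n$. In the separator method of [18], it is therefore the number of constant pieces of $\lambda$ that must be bounded.

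The absence of a linear term is essential. The general model of [18] adds a term $\sum_{e\in B}c_e$ to the objective. Adding $1$ to all the weights and taking $c=-d$ leaves $F$ unchanged. By Theorem 5.1, that model is NP-hard on spanning trees even for $\lambda\in\{0,2\}^n$, where there is no sign change.

Theorem 4.2 concerns the class of all matroids, and particular weights can be easier on graphic matroids. For even $n$, the alternating sum $d_{B(1)}-d_{B(2)}+\dots-d_{B(n)}$ is the minimum cost of a perfect matching of the costs of $B$, viewed as points on a line. Minimizing it over spanning trees is thus a weighted parity problem on a binary matroid, with one pair of cost $|d_e-d_f|$ for every two edges $e$ and $f$. This is polynomially solvable by Iwata and Kobayashi [11]. We do not have a classification of individual weight vectors for graphic matroids. We also do not know whether the factor $(n+1)^{2\sigma+1}$ in Theorem 3.1 can be replaced by a polynomial in $n$ whose degree is independent of $\sigma$.
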